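\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Recovery with DAE Priors: A Shorter Proof, Valid from Any Starting Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dhaliwal and Hambrook bounded the recovery error of projected gradient descent when the projection is performed approximately, for instance by a Denoising Auto Encoder (DAE). Their proof, like the shortest later argument we know, relies on the gradient step shrinking the error. We remove this intermediate claim and follow a single coordinate, the one in the direction of the new error. The proof becomes one four-line chain, with no lemmas and the same constants. The original proof is already short, so the saving is modest. However, the claim we remove can be false at the first iteration, so the earlier arguments do not cover the theorem as stated. Ours does, and it allows any starting point.
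\end{abstract}

\section{Introduction}

In a linear inverse problem, a signal $x\in\R^N$ is to be estimated from
\[
y=Ax+e,
\]
where the matrix $A\in\R^{m\times N}$ is known and the noise $e\in\R^m$ is not. When $m<N$ this requires a prior, which we express as $x\in S$ for a set $S\subseteq\R^N$. Projected gradient descent (PGD) enforces the prior by mapping back into $S$ after each gradient step.

\medskip
\noindent\textbf{Sparsity Prior}
When $S$ consists of sparse vectors, PGD is the iterative hard thresholding algorithm \cite{BD}. Foucart \cite{F} gave a short analysis of it under the Restricted Isometry Property (RIP), based on expanding the square in the inequality that defines a nearest point.

\medskip
\noindent\textbf{Generative Prior}
Bora et al.\ \cite{BJPD} took $S$ to be the range of a trained generator. Shah and Hegde \cite{SH} analyzed PGD for such sets, and Raj et al.\ \cite{RLB} replaced the projection by a trained network.

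\medskip
\noindent\textbf{DAE Prior}
Dhaliwal and Hambrook \cite{DH} use a DAE as the projection. Their main result, Theorem~\ref{main} below, bounds the recovery error for an arbitrary set $S$.\footnote{Our comments and numbering refer to the arXiv version of \cite{DH}.} Their proof applies the RIP to the old error $x_t-x$ in order to bound the whole error after the gradient step. This requires $x_t\in S$. The algorithm, however, starts at $x_0=0$, which need not lie in $S$.

We apply the RIP to the new error $x_{t+1}-x$, which is always a difference of two points of $S$. The elementary tools are those of \cite{F,DH}; what changes is the vector they act on. This note does three things.
\begin{itemize}
\item It proves the theorem in one chain of inequalities that uses no information about where $x_t$ lies.
\item It shows by example that neither the argument of \cite{DH} nor the restricted Lipschitz argument of \cite{TAG} gives the full statement.
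\item It shows that the one matrix estimate left in the proof is itself a consequence of the theorem.
\end{itemize}

\section{Algorithm and Results}

\subsection{Notation}
We write $\ip{\cdot}{\cdot}$ for the Euclidean inner product and $\norm{\cdot}$ for both the Euclidean norm and the associated operator norm. For a step size $\eta>0$, let $B=I-\eta A^TA$. This matrix is symmetric.

\subsection{Denoising Auto Encoder}
A DAE \cite{V} is a network $f\colon\R^N\to\R^N$ trained to return a clean sample when given a corrupted copy. Its architecture and training play no role below: $f$ may be any map satisfying Definition~\ref{ap}.

\subsection{Algorithm}
Algorithm~\ref{alg} is the method of \cite{DH}, except that we leave the starting point free. Their version is the case $x_0=0$.

\begin{algorithm}[h]
\caption{DAE-PGD}\label{alg}
\textbf{Input:} $y$, $A$, $f$, an integer $T\ge1$, a step size $\eta>0$, a point $x_0\in\R^N$
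\begin{algorithmic}[1]
\For{$t=0,\dots,T-1$}
\State $w_t\gets x_t-\eta A^T(Ax_t-y)$
\State $x_{t+1}\gets f(w_t)$
\EndFor
\State \textbf{return} $x_T$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results}
The two hypotheses are exactly those of \cite{DH}. The first adapts the condition of Cand\`es and Tao \cite{CT} to a general set.

\begin{definition}[RIP$(S,\delta)$]\label{rip}
Let $S\subseteq\R^N$ and $\delta>0$. We say that $A$ satisfies RIP$(S,\delta)$ if, for all $z,z'\in S$,
\[
(1-\delta)\norm{z-z'}^2\le\norm{A(z-z')}^2\le(1+\delta)\norm{z-z'}^2 .
\]
\end{definition}

\begin{definition}[AP$(S,\alpha)$]\label{ap}
For $\alpha\ge0$, a map $f\colon\R^N\to S$ has the approximate projection property AP$(S,\alpha)$ if, for all $w\in\R^N$ and $x\in S$,
\[
\norm{w-f(w)}^2\le\norm{w-x}^2+\alpha\norm{f(w)-x}.
\]
\end{definition}

Definition~\ref{ap} is a one-dimensional condition. It says that $f$ can send $w$ to a point $z\neq x$ only if $w$, measured along the line from $x$ to $z$, is at least halfway to $z$, up to a slack of $\alpha/2$. It is therefore enough to estimate one coordinate of $w$.

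\begin{theorem}[{stated for $x_0=0$ in \cite[Theorem 3]{DH}}]\label{main}
Suppose that $f\colon\R^N\to S$ satisfies AP$(S,\alpha)$, that $A$ satisfies RIP$(S,\delta)$, and that $\norm{A}^2\le M$. Let $x\in S$ and $y=Ax$. Then, for every $x_0\in\R^N$, the output of Algorithm~\ref{alg} obeys
\begin{equation}\label{bound}
\norm{x_T-x}\le(2\gamma)^T\norm{x_0-x}+\alpha\,\frac{1-(2\gamma)^T}{1-2\gamma},
\end{equation}
where $\gamma=\sqrt{\eta^2M(1+\delta)+2\eta(\delta-1)+1}$.\footnote{The fraction is read as $T$ when $2\gamma=1$. The statement presupposes that $\gamma$ is real. This is automatic if $S$ has two distinct points, since the radicand is at least $\norm{Bd}^2$ for the unit vector $d$ along their difference.}
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
We show that $r:=\norm{x_{t+1}-x}$ is at most $2\gamma\norm{x_t-x}+\alpha$; iterating this gives \eqref{bound}. We may assume $r>0$ and write $x_{t+1}=x+rd$ with $\norm d=1$. Since
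$\norm{w_t-x_{t+1}}^2-\norm{w_t-x}^2=r\,(r-2\ip{w_t-x}{d})$,
property AP$(S,\alpha)$ is the first line of
\begin{align}
r-\alpha&\le2\ip{w_t-x}{d}\nonumber\\
&=2\ip{x_t-x}{d-\eta A^TAd}\label{sym}\\
&\le2\norm{x_t-x}\sqrt{1-2\eta\norm{Ad}^2+\eta^2M\norm{Ad}^2}\label{cs}\\
&\le2\gamma\norm{x_t-x}.\label{last}
\end{align}
Line \eqref{sym} holds because $w_t-x=B(x_t-x)$ and $B$ is symmetric. Line \eqref{cs} is Cauchy--Schwarz, with $\norm{A^TAd}^2\le M\norm{Ad}^2$. Line \eqref{last} holds because $x,x_{t+1}\in S$, so that $1-\delta\le\norm{Ad}^2\le1+\delta$.
\end{proof}

This completes the proof; nothing in the rest of the note is needed for it. The same chain also handles noise, in the way that is usual for hard thresholding. If $y=Ax+e$, line \eqref{sym} gains the term $2\eta\ip{e}{Ad}$, so \eqref{bound} holds with $\alpha+2\eta\sqrt{1+\delta}\,\norm e$ in place of $\alpha$.

Two earlier arguments are close to this one. The proof in \cite{DH} expands the same square but leaves $B$ on the old error. It then needs the estimate
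\begin{equation}\label{contract}
\norm{w_t-x}\le\gamma\norm{x_t-x},
\end{equation}
which is inequality (5) there. That estimate comes from the computation in \eqref{cs}--\eqref{last}, which we have borrowed, applied to $x_t-x$. It is justified when $x_t\in S$.

The shortest related argument we know is due to Traonmilin, Aujol and Guennec \cite[Theorem 2.1 and Lemma 3.6]{TAG}. They take \eqref{contract} for points of $S$ as a hypothesis and combine it with the restricted Lipschitz bound
\begin{equation}\label{lip}
\norm{f(w)-x}\le2\norm{w-x}\qquad(w\in\R^N,\ x\in S),
\end{equation}
which the triangle inequality gives for an exact projection. Once \eqref{contract} has been derived, this proves Theorem~\ref{main} for $\alpha=0$ and $x_0\in S$. We do not claim a shorter proof of that special case. Our argument treats every $\alpha$ and every $x_0$ at about the same length, and it uses neither \eqref{contract} nor \eqref{lip}.

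\section{Examples}

\subsection{The First Iteration}
Take
\[
S=\{(0,1),(1,1)\},\quad A=\begin{pmatrix}1&0\end{pmatrix},\quad \eta=M=1,\quad \delta=\tfrac1{48},\quad\alpha=0 .
\]
Then RIP$(S,\delta)$ holds and $\gamma=\sqrt{3\delta}=\frac14$. Let $f$ be a nearest-point map onto $S$, and let $x=(0,1)$ and $x_0=0$. All hypotheses of Theorem~\ref{main} are met. Since $y=0$, we have $w_0=0$, and so
\[
\norm{w_0-x}=1>\tfrac14=\gamma\norm{x_0-x}.
\]
Thus \eqref{contract} is false at $t=0$. One can patch the proof in \cite{DH} by using $\norm B$ in place of $\gamma$ for the first step. This preserves the limiting error when $\gamma<\frac12$. It does not give \eqref{bound}, because $\norm B\ge1$ whenever $m<N$.

Nor can the theorem be proved by using AP$(S,0)$ only through \eqref{lip}. Let $g$ agree with $f$ except that $g(0)=(1,1)$. The map $g$ still satisfies \eqref{lip}, because $S$ has diameter $1$ and lies at distance $1$ from the origin. Yet Algorithm~\ref{alg} run with $g$ gives $\norm{x_1-x}=1$, whereas the right side of \eqref{bound} is $\frac12$ for $T=1$. This does not conflict with \cite{TAG}, whose algorithm projects before its first gradient step.

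\subsection{Sharpness}
Lines \eqref{cs}--\eqref{last} use a single estimate on $A$, namely $\norm{Bd}\le\gamma$. The rest of the chain can hold with equality.

\begin{proposition}\label{sharp}
Fix $A$, $\eta>0$, $\delta>0$, $\alpha\ge0$ and $R>0$, and let $d$ be a unit vector with $1-\delta\le\norm{Ad}^2\le1+\delta$. There are a set $S$ for which $A$ satisfies RIP$(S,\delta)$, a map $f$ satisfying AP$(S,\alpha)$, and a point $x\in S$ of norm $R$, such that Algorithm~\ref{alg} with $y=Ax$ and $x_0=0$ gives
\[
\norm{x_1-x}=2\norm{Bd}\norm{x_0-x}+\alpha .
\]
\end{proposition}

\begin{proof}[\textbf{Proof of Proposition \ref{sharp}}]
Choose $x$ of norm $R$ with $\ip{-x}{Bd}=R\norm{Bd}$. Put $r=2R\norm{Bd}+\alpha$, $z=x+rd$ and $S=\{x,z\}$. The assumption on $d$ gives RIP$(S,\delta)$. Since $w_0-x=-Bx$,
\[
\norm{w_0-z}^2-\norm{w_0-x}^2=r^2-2rR\norm{Bd}=\alpha\norm{z-x}.
\]
Hence the map $f$ that sends $w_0$ to $z$, and every other point to a nearest point of $S$, satisfies AP$(S,\alpha)$. For this map $\norm{x_1-x}=r$.
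\end{proof}

By Proposition~\ref{sharp}, the case $T=1$, $x_0=0$ of Theorem~\ref{main} already implies $\norm{Bd}\le\gamma$ for every such $d$ whenever $\norm A^2\le M$. So, unlike \eqref{contract}, the estimate we use asks for no more than the theorem itself asserts.

\section{Related Work}

\noindent\textbf{Exact Projections}
Blumensath \cite{B} extended hard thresholding to general nonconvex sets under a bi-Lipschitz condition on $A$. Testing the gradient step against the new error is the device in Foucart's analysis \cite{F}, and it is also the starting point of \cite{DH}. Oymak, Recht and Soltanolkotabi \cite[Theorem 1.2]{ORS} obtain, for nonconvex constraints, the rate $2\sup\ip{u}{Bv}$ over vectors $u,v$ of norm at most one in a descent cone. Our chain estimates the same bilinear form with only one of its two arguments restricted.

\medskip
\noindent\textbf{Approximate and Learned Projections}
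Golbabaee and Davies \cite{GD} study PGD with several kinds of inexact projection, and conditions related to Definition~\ref{ap} appear in \cite{SH,RLB}. The supremum of $\norm{Bd}$ over normalized differences $d$ of points of $S$ is the restricted isometry constant used in \cite{TAG}. Joundi, Traonmilin and Aujol \cite[Theorem 3.1]{JTA} extend that framework to noise, model error and bounded perturbations of a restricted Lipschitz projection. Their iteration also projects first, and their constants differ from those in \eqref{bound}.

\section{Conclusion}
The guarantee of Dhaliwal and Hambrook does not depend on the gradient step shrinking the error. Only the coordinate along the new error matters, and the symmetry of $I-\eta A^TA$ lets the RIP control that coordinate directly. This shortens the proof, closes a gap at the first iteration, and gives the stated bound from every starting point.

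\end{document}
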